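# On Convex Cones and Convex Bodies for which Every Boundary Point is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper cone in a Euclidean space of dimension at least three is called pure if all its critical pairs attain the maximum angle. We prove that such a cone is pure as soon as each unit vector of its boundary belongs to some critical pair. No regularity of the cone and no relation between the angles of these pairs is assumed. For a convex body in $\mathbb R^n$, $n\ge2$, of minimal width $\Delta$ and diameter $D$, we prove that the boundary points that are not extreme, or are not endpoints of double normals, have area at least $c_n\Delta^{n-1}(1-\Delta/D)^{4n+2}$. In hyperbolic space, the analogue of the conic theorem holds for horospherically convex bodies and fails for strictly convex ones. As special cases we obtain a quantitative form and a spherical form of Heil's recently settled conjecture on reduced bodies.

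**Keywords:** Convex cone, critical pair, pure cone, double normal, constant width, reduced body.

**2020 Mathematics Subject Classification:** 52A20, 52A40, 52A55.

## 1. Introduction

Consider a Euclidean space $E$ with $\dim E\ge3$ and unit sphere $S_E$. Write $\mathbb P(E)$ for the set of proper cones, that is, closed convex cones with interior points and without lines. To $K\in\mathbb P(E)$ we attach the dual cone $K^*$, the core $\Sigma_K:=\mathrm{bd}(K)\cap S_E$, the opening angle function
$$f_K(u):=\max_{y\in K\cap S_E}\arccos\langle u,y\rangle ,$$
and the maximum angle $\theta_{\max}(K):=\max_{K\cap S_E}f_K$. Two unit vectors of $K$ forming the angle $\theta_{\max}(K)$ are called antipodal. The first-order conditions for antipodality lead to the following notion of Iusem and Seeger [8].

**Definition 1.1.** Distinct vectors $u,v\in K\cap S_E$ form a *critical pair* of $K$ if
$$v-\langle u,v\rangle u\in K^*\quad\text{and}\quad u-\langle u,v\rangle v\in K^*.$$
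We then call $v$ a *critical mate* of $u$. A critical pair of smallest angle is a *minor pair*. The cone is *pure* if all its critical pairs are antipodal.

Since $K$ and $K^*$ are pointed, the angles of the critical pairs stay away from $0$ and $\pi$. Hence the critical pairs form a compact set. Seeger and Torki [16] give fourteen characterizations of purity, of which we recall two.

**Proposition 1.2** ([16, Theorem 1.10])**.** *A cone $K\in\mathbb P(E)$ is pure if and only if it is of constant width, and if and only if each point of $\Sigma_K$ belongs to an antipodal pair.*

These characterizations refer to global extrema. We ask whether purity can be recognized from the first-order conditions alone.

**Definition 1.3.** $K\in\mathbb P(E)$ has the *critical mate property* if each point of $\Sigma_K$ has a critical mate.

For a convex body $C\subset\mathbb R^n$, the counterpart of a critical pair is a *double normal*. This is a nondegenerate segment in $C$ such that the hyperplanes orthogonal to it at its endpoints both support $C$. Classically, $C$ is of constant width if and only if every normal at every boundary point is a double normal, cf. [14].

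Definition 1.3 asks for only one normal at each point. In the presence of singular points, which may be dense, this leaves a large set of normals uncontrolled. Nor are the angles assumed to be equal, and in general critical angles and lengths of double normals can take uncountably many values [9, 11].

**Example 1.4.** (a) Take an acute triangle $p_1p_2z$ with $\|p_1-p_2\|<\|z-p_1\|<\|z-p_2\|$. For $i=1,2$, draw from $z$ a short circular arc centered at $p_i$, inside the angle of the triangle at $p_i$. Form the convex hull of the triangle and the arcs. Every boundary point near $z$ is an endpoint of a double normal, but the length jumps at $z$. So the equality of the lengths cannot be proved locally.

(b) Every boundary point of a rectangular box is an endpoint of a double normal. So the literal Euclidean analogue of Definition 1.3 does not imply constant width. □

### 1.1. Scope of this work

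Our first theorem says that cones admit nothing like Example 1.4 (b). The labels continue those of [16].

**Theorem 1.5.** *For $K\in\mathbb P(E)$, the following conditions are equivalent:*

- $\mathfrak c_0$. *$K$ is pure.*
- $\mathfrak c_{15}$. *$K$ has the critical mate property.*
- $\mathfrak c_{16}$. *The points having a critical mate are dense in $\Sigma_K$.*
- $\mathfrak c_{17}$. *Each point of $\Sigma_K$ belongs to a minor pair.*

For a convex body $C$, let $X(C)$ be the set of extreme points that are endpoints of double normals. The symbol $c_n$ denotes a positive constant depending only on $n$, whose value may change from line to line.

**Theorem 1.6.** *Every convex body $C\subset\mathbb R^n$, $n\ge2$, of minimal width $\Delta$ and diameter $D$ satisfies*
$$\mathcal H^{n-1}\big(\mathrm{bd}(C)\setminus X(C)\big)\ \ge\ c_n\,\Delta^{n-1}\,(1-\Delta/D)^{4n+2}. \tag{1}$$
*In particular, $C$ is of constant width if and only if almost every boundary point is both an extreme point and an endpoint of a double normal.*

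In the hyperbolic space $\mathbb H^n$, we take constant width to mean diametric completeness: adding any point increases the diameter, cf. Dekster [3]. A body is *horospherically convex* if each boundary point lies on the boundary of a horoball containing the body.

**Theorem 1.7.** *A convex body in $\mathbb H^n$, $n\ge2$, is of constant width if and only if it is horospherically convex and each boundary point is an endpoint of a double normal. Horospherical convexity cannot be replaced by strict convexity.*

The closest earlier work concerns *reduced* bodies, those whose proper convex subbodies all have smaller minimal width. Reduced cones are defined in the same way. Heil, who introduced reduced bodies in [6], asked whether a strictly convex reduced body in $\mathbb R^n$ is of constant width; see [13, Problem 1]. Groemer [5] treated smooth bodies and Dekster [2] the plane, and Montejano [15] announced further cases. The preprint [7] of December 2026 answers the question affirmatively in every dimension, using surface area measures and the difference body.

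In Heil's problem, all the relevant double normals are known in advance to have the same, minimal, length. Theorems 1.5–1.7 assume nothing about lengths, and their proofs do not use [7]. For reduced sets they give the following.

**Corollary 1.8.** (a) *A reduced cone $K\in\mathbb P(E)$ whose extreme rays are dense in $\mathrm{bd}(K)$ is pure. In particular, strictly convex reduced bodies on spheres of dimension at least two are of constant width.*

(b) *The nonextreme boundary points of a reduced body in $\mathbb R^n$, $n\ge 2$, have area at least the right-hand side of* (1).

Part (a) was known on the two-dimensional sphere and for width at least $\pi/2$; see Lassak [12]. Part (b) contains the theorem of [7].

## 2. Second-order information on the boundary

We use two classical facts, cf. [1] and [4, Chapter 6].

The first is Alexandrov's theorem. A convex function $f$ on an open convex set is differentiable at almost every point $\xi$ and has there a symmetric Hessian $\nabla^2f(\xi)$, in the sense that
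$$f(\xi+\eta)=f(\xi)+\langle\nabla f(\xi),\eta\rangle+\tfrac12\langle\nabla^2f(\xi)\eta,\eta\rangle+o(\|\eta\|^2),$$
$$p=\nabla f(\xi)+\nabla^2f(\xi)\eta+o(\|\eta\|)\quad\text{uniformly for }p\in\partial f(\xi+\eta).$$
Accordingly, almost every boundary point $x$ of a solid closed convex set has a unique inner unit normal $a$ and a positive semidefinite shape operator $S_x$ on $a^\perp$. Its defining property is that, if $x_s=x+se+o(s)$ are boundary points, then any inner unit normals $a_s$ at $x_s$ satisfy
$$a_s=a-sS_xe+o(s). \tag{2}$$
In both settings we speak of *Alexandrov points*.

The second fact concerns locally semiconcave functions, which are locally the sum of a concave function and a quadratic form. The distributional Hessian of such a function is bounded above by its almost everywhere Hessian, because the singular part is negative semidefinite.

The next lemma turns curvature bounds into global information. The function $G$ in it is the classical one for expressing convexity in the half-space model of hyperbolic geometry.

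**Lemma 2.1.** *Let $b$ be a unit vector and $C\subseteq\{\langle b,\cdot\rangle\ge0\}$ a solid closed convex set. Let $\Omega$ be the projection of $\mathrm{int}(C)$ onto $b^\perp$, and suppose that*
$$h(\xi):=\sup\{t:\xi+tb\in C\}$$
*is finite on $\Omega$. Put*
$$x(\xi):=\xi+h(\xi)b,\qquad G:=\tfrac12\|x\|^2,\qquad W:=(1+\|\nabla h\|^2)^{1/2}.$$
*Then $G$ is locally semiconcave. At almost every $\xi$, the inner unit normal $a$ at $x=x(\xi)$ satisfies $\langle a,b\rangle=-1/W$, and*
$$\langle\nabla G,\eta\rangle=\langle x,e\rangle,\qquad \langle\nabla^2G\,\eta,\eta\rangle=\|e\|^2-hW\langle S_xe,e\rangle \tag{3}$$
*for all $\eta\in b^\perp$, where $e:=\eta+\langle\nabla h,\eta\rangle b$.*

*Proof.* The function $h$ is positive, concave and locally Lipschitz. If $p$ is a supergradient at $\xi$, then
$$h(\xi')^2-h(\xi)^2\le2h(\xi)\langle p,\xi'-\xi\rangle+(h(\xi')-h(\xi))^2 .$$
This gives the semiconcavity. At an Alexandrov point we have $a=(\nabla h-b)/W$, hence $\langle S_xe,e\rangle=-\langle\nabla^2h\,\eta,\eta\rangle/W$. Differentiating $2G=\|\xi\|^2+h^2$ gives (3). □

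## 3. On proper cones with the critical mate property

A critical pair $\{u,v\}$ of angle $\theta$ can be written as
$$v=\cos\theta\,u+\sin\theta\,a,\qquad b:=\sin\theta\,u-\cos\theta\,a, \tag{4}$$
where $a\in K^*$ and $b\in K^*$ are inner unit normals at $u$ and $v$, respectively. Since $K$ is a cone, $S_uu=0$ and $S_{tu}=S_u/t$ for $t>0$.

**Lemma 3.1.** *Let $K$ have the critical mate property. Let $u\in\Sigma_K$ be an Alexandrov point with a critical mate at angle $\theta<\pi/2$. Then*
$$\langle S_ue,e\rangle\ge\cot\theta\,\big(\|e\|^2-\langle u,e\rangle^2\big)\quad\text{for all }e\in a^\perp .$$

*Proof.* Take two critical pairs as in (4), the second with primed symbols. Expanding $\langle b,v'\rangle+\langle b',v\rangle\ge0$ gives
$$\tfrac12\sin(\theta+\theta')\big(\|a-a'\|^2-\|u-u'\|^2\big)+\cos(\theta+\theta')\langle u-u',a-a'\rangle\ge0. \tag{5}$$

The mate of $u$ is unique. Indeed, if $u'=u$, then $a'=a$ and $0\le\langle b,v'\rangle=\sin(\theta-\theta')$, and the two pairs can be exchanged. By compactness of the set of critical pairs, it follows that $\theta'\to\theta$ as $u'\to u$.

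Let $e\in\{u,a\}^\perp$ be a unit eigenvector of $S_u$, with eigenvalue $\kappa\ge0$. Choose points $u'=u+se+o(s)$ in $\Sigma_K$ and critical mates for them. Insert (2) in (5), divide by $s^2$ and let $s\to0$. The result is
$$(\kappa\sin\theta-\cos\theta)(\kappa\cos\theta+\sin\theta)\ge0. \tag{6}$$
The second factor is positive, so $\kappa\ge\cot\theta$. □

In the terminology of [10], the next proposition says that every critical pair is a Nash pair.

**Proposition 3.2.** *Let $K$ have the critical mate property, and let $\{u_0,v_0\}$ be a critical pair of angle $\theta_0$. Then $f_K(u_0)=f_K(v_0)=\theta_0$.*

*Proof.* By symmetry, it suffices to prove that
$$\langle v_0,y\rangle\ge\|y\|\cos\theta_0\quad\text{for all }y\in K. \tag{7}$$
If $\theta_0\ge\pi/2$, this follows from $\langle v_0,y\rangle\ge\cos\theta_0\langle u_0,y\rangle$. Assume therefore that $\theta_0<\pi/2$.

Let $a_0$ and $b$ be the normals at $u_0$ and $v_0$ given by (4). Then
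$$u_0=\cos\theta_0\,v_0+\sin\theta_0\,b,\qquad a_0=\sin\theta_0\,v_0-\cos\theta_0\,b .$$
Apply Lemma 2.1 to $K$ and $b$. The function $h$ is finite because $a_0\in K^*$ gives
$$h(\xi)\le\tan\theta_0\,\langle v_0,\xi\rangle. \tag{8}$$
The function $R:=\|x\|=\sqrt{2G}$ is positive, positively homogeneous and locally semiconcave on the open convex cone $\Omega$. We claim that it is concave.

At an Alexandrov point write $x=Ru$, and let $v=\cos\theta\,u+\sin\theta\,a$ be the critical mate of $u$. Since $v\in K$,
$$0\le\langle b,v\rangle=\frac{h\cos\theta}{R}-\frac{\sin\theta}{W}.$$
Thus $\theta<\pi/2$ and $hW\cot\theta\ge R$. By (3) and Lemma 3.1,
$$R\,\langle\nabla^2R\,\eta,\eta\rangle=\|e\|^2-\langle u,e\rangle^2-\frac{hW}{R}\langle S_ue,e\rangle\le0. \tag{9}$$
Together with semiconcavity, this proves the claim.

Being concave and positively homogeneous, $R$ is superadditive. Fix $\xi\in\Omega$. Since $v_0+\tan\theta_0\,b\in K$, for every $\varepsilon>0$ we have $v_0+\varepsilon\xi\in\Omega$ and $h(v_0+\varepsilon\xi)\ge\tan\theta_0$. Let $\varepsilon\downarrow0$ in
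$$R(v_0+s\xi)\ge R(v_0+\varepsilon\xi)+(s-\varepsilon)R(\xi),$$
and bound the left-hand side by means of (8). We obtain
$$\frac1{\cos\theta_0}+sR(\xi)\ \le\ R(v_0+s\xi)\ \le\ \frac{1+s\langle v_0,\xi\rangle}{\cos\theta_0}+O(s^2). \tag{10}$$
Letting $s\downarrow0$ gives $R(\xi)\cos\theta_0\le\langle v_0,\xi\rangle$. If $y=\xi+tb\in\mathrm{int}(K)$, then $\|y\|\le R(\xi)$ and $\langle v_0,y\rangle=\langle v_0,\xi\rangle$. So (7) holds on $\mathrm{int}(K)$, and by continuity on $K$. □

*Proof of Theorem 1.5.* In a pure cone, antipodal pairs are minor pairs, so Proposition 1.2 gives $\mathfrak c_0\Rightarrow\mathfrak c_{17}$. The implication $\mathfrak c_{17}\Rightarrow\mathfrak c_{16}$ is trivial, and $\mathfrak c_{16}\Rightarrow\mathfrak c_{15}$ follows by compactness.

Assume $\mathfrak c_{15}$. The function $\cos f_K$ is Lipschitz, as a minimum of linear forms of norm one. Any two points of $\Sigma_K$ are joined by a Lipschitz curve $z$ in $\Sigma_K$, because $K$ has a compact convex base of dimension at least two.

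Let $t_0$ be an interior parameter at which $z$ and $\psi:=\cos f_K(z)$ are differentiable. Let $v$ be a critical mate of $u=z(t_0)$, written as in (4). We have $\psi(t)\le\langle z(t),v\rangle$ for all $t$, with equality at $t_0$ by Proposition 3.2. Hence
$$\psi'(t_0)=\cos\theta\,\langle z'(t_0),u\rangle+\sin\theta\,\langle z'(t_0),a\rangle .$$
The first term vanishes because $\|z\|=1$. The second vanishes because $\langle z,a\rangle$ attains its minimum at $t_0$. Thus $\psi'=0$ almost everywhere, and $f_K$ is constant on $\Sigma_K$. By Proposition 3.2, all critical pairs have the same angle. □

## 4. On the curvature at the endpoints of double normals

The Euclidean version of (6) is $\kappa(\ell\kappa-1)\ge0$, where $\ell$ is the length of the double normal. It allows $\kappa=0$. Strict convexity alone does not exclude this, since a strictly convex surface can have zero curvature almost everywhere. The next two lemmas deal with this difficulty. Their hypothesis (11) is of Polyak–Łojasiewicz type, but it is imposed only on a measurable set.

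**Lemma 4.1.** *Let $m$ be convex near $\beta_0\in\mathbb R^j$. Let $Y\ni\beta_0$ be a measurable set of density one at $\beta_0$, at whose points $m$ is differentiable. Suppose that, for some $L>0$,*
$$\langle\beta-\beta',\nabla m(\beta)-\nabla m(\beta')\rangle\le L\|\nabla m(\beta)-\nabla m(\beta')\|^2\quad\text{for all }\beta,\beta'\in Y, \tag{11}$$
*and that $m(\beta_0+\eta)=m(\beta_0)+\langle\nabla m(\beta_0),\eta\rangle+o(\|\eta\|^2)$. Then $m$ is affine near $\beta_0$.*

*Proof.* We may assume $\beta_0=0$, $m(0)=0$ and $\nabla m(0)=0$, so that $m\ge0$. Let $B_r$ be the closed ball of radius $r$ about $0$, and put $\mu(r):=\max_{B_r}m=o(r^2)$.

For small $r$, the density assumption gives the following:
$$\text{for each unit vector }e\text{ there is }\beta\in Y\cap B_r\text{ with }\langle\beta,e\rangle\ge r/2. \tag{12}$$
In particular, the closed convex hull of $Y\cap B_r$ contains $B_{r/2}$. For $\beta\in Y\cap B_r$, convexity and (11) give
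$$\|\nabla m(\beta)\|\le\mu(2r)/r,\qquad m(\beta)\le\langle\beta,\nabla m(\beta)\rangle\le L\|\nabla m(\beta)\|^2. \tag{13}$$
Therefore $\mu(r/2)\le L\mu(2r)^2/r^2$. For $\omega(r):=\mu(r)/r^2$ this reads $\omega(r/4)\le64L\,\omega(r)^2$. As $\omega(r)\to0$, we have $\omega(r/4)\le\omega(r)/4$ for small $r$. Iteration and monotonicity of $\mu$ yield $\mu(r)=O(r^3)$. Hence $\|\nabla m(\beta)\|=O(\|\beta\|^2)$ on $Y$.

Suppose that $p':=\nabla m(\beta')\ne0$ for a sequence of points $\beta'\in Y$ tending to $0$. Apply (12) with $r=4L\|p'\|$ and $e=-p'/\|p'\|$. We get $\beta\in Y\cap B_r$ with $-\langle\beta,p'\rangle\ge2L\|p'\|^2$, and $p:=\nabla m(\beta)$ has norm $O(\|p'\|^2)$. Since $\langle\beta',p'\rangle\ge0$ and $\beta'-\beta\to0$,
$$\langle\beta'-\beta,p'-p\rangle\ge(2L-o(1))\|p'\|^2,\qquad L\|p'-p\|^2=(L+o(1))\|p'\|^2 .$$
This contradicts (11). So $\nabla m=0$ at all points of $Y$ near $0$. By (13), $m$ vanishes at these points, and by (12) it vanishes on a ball about $0$. □

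The case of a singular but nonzero Hessian is reduced to Lemma 4.1 by a partial Legendre transform.

**Lemma 4.2.** *Let $f$ be convex on an open convex set $U\subseteq\mathbb R^d$. Let $Z$ be a measurable set of positive measure, consisting of Alexandrov points where $\nabla^2f$ is singular. If $f$ satisfies* (11) *on $Z$, then some point of $Z$ is the midpoint of a nondegenerate segment on which $f$ is affine.*

*Proof.* A positive semidefinite matrix of rank $k$ has a positive definite principal $k\times k$ block. After shrinking $Z$ and permuting coordinates, we may thus assume the following.

- The Hessian has constant rank $k<d$ on $Z$.
- In coordinates $\xi=(\alpha,\beta)\in\mathbb R^k\times\mathbb R^{d-k}$, its $\alpha\alpha$-block is positive definite.
- $Z$ is compact and lies in a bounded open box $U_1\times U_2$ whose closure is in $U$.

If $k=0$, the variable $\alpha$ is absent.

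The map $\Phi(\xi):=(\nabla_\alpha f(\xi),\beta)$ is continuous on $Z$. At each point of $Z$ it has a first-order expansion with invertible linear part. Hence $Z$ is the union over $i\ge1$ of the sets
$$\{\xi\in Z:\ \|\Phi(\xi')-\Phi(\xi)\|\ge\|\xi'-\xi\|/i\ \text{ for all }\xi'\in Z\text{ with }\|\xi'-\xi\|\le1/i\}.$$
For some $i$, this set has a subset of positive outer measure and of diameter at most $1/i$. On that subset $\Phi$ has a Lipschitz inverse, so the compact set $\Phi(Z)$ has positive measure. By Fubini's theorem, there is $c\in\mathbb R^k$ such that
$$Y:=\{\beta:(c,\beta)\in\Phi(Z)\}$$
has positive measure in $\mathbb R^{d-k}$.

Consider the finite convex function
$$m(\beta):=\inf_{\alpha\in U_1}\{f(\alpha,\beta)-\langle c,\alpha\rangle\},\qquad\beta\in U_2 .$$
For $\beta\in Y$ choose $\xi_\beta=(\alpha_\beta,\beta)\in Z$ with $\nabla_\alpha f(\xi_\beta)=c$. The infimum is attained at $\alpha_\beta$. So $m$ is touched from above at $\beta$ by $f(\alpha_\beta,\cdot)-\langle c,\alpha_\beta\rangle$. It follows that $m$ is differentiable at $\beta$ and $\nabla f(\xi_\beta)=(c,\nabla m(\beta))$. Consequently, $m$ satisfies (11) on $Y$.

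Let $\beta_0\in Y$ be a density point, and put $\xi_0:=\xi_{\beta_0}$. The kernel of $\nabla^2f(\xi_0)$ is a graph $N=\{(T\eta,\eta):\eta\in\mathbb R^{d-k}\}$ with $T$ linear. Testing the infimum with $\alpha_{\beta_0}+T\eta$ gives
$$m(\beta_0+\eta)\le m(\beta_0)+\langle\nabla m(\beta_0),\eta\rangle+o(\|\eta\|^2).$$
Convexity gives the matching lower bound, so $m$ is affine near $\beta_0$ by Lemma 4.1. Thus $\nabla f(\xi_\beta)=\nabla f(\xi_0)$ for all $\beta\in Y$ near $\beta_0$.

These points $\xi_\beta$ lie in the convex set $F$ where $f$ equals its tangent affine function at $\xi_0$. The $\beta$-projection of $F$ is convex and has density one at $\beta_0$, so it contains a neighborhood of $\beta_0$. Moreover $F\subseteq\xi_0+N$, by the second-order expansion at $\xi_0$. Hence $F$ is a neighborhood of $\xi_0$ in $\xi_0+N$. □

The length of a double normal of $C$ is the width of $C$ in its direction, so it lies in $[\Delta,D]$. Therefore the endpoints of double normals form a closed set, and $X(C)$ is a Borel set. The length $\Delta$ occurs: if the point of $\mathrm{bd}(C-C)$ nearest to the origin is written as $y-x$ with $x,y\in C$, then $[x,y]$ is a double normal of that length.

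**Proposition 4.3.** *Let $C\subset\mathbb R^n$ be any convex body. At almost every $x\in X(C)$, one has $S_x\succeq\ell^{-1}I$, where $\ell$ is the length of the double normal at $x$.*

*Proof.* Let $[x,y]$ and $[x',y']$ be double normals, with $y=x+\ell a$, $y'=x'+\ell'a'$ and $a,a'$ unit vectors. The support conditions at $y$ and $y'$ give $\langle y-y',a-a'\rangle\ge0$, that is,
$$-\langle x-x',a-a'\rangle\le\tfrac12(\ell+\ell')\|a-a'\|^2. \tag{14}$$

Represent $C$ locally as the epigraph of a Lipschitz convex function $f$. Suppose that $x,x'\in X(C)$ lie over Alexandrov points $\xi,\xi'$ with gradients $p,p'$. Then $\|a-a'\|\le\|p-p'\|$ and
$$\langle\xi-\xi',p-p'\rangle=\sqrt{1+\|p\|^2}\,\langle a,x'-x\rangle+\sqrt{1+\|p'\|^2}\,\langle a',x-x'\rangle .$$
The two inner products on the right are nonnegative, and their sum is the left-hand side of (14). So $f$ satisfies (11) at such points. Since the points of $X(C)$ are extreme, Lemma 4.2 shows that $S_x$ is nonsingular at almost every $x\in X(C)$.

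Let such an $x$ also be a density point of $X(C)$. Let $e$ be a unit eigenvector of $S_x$, with eigenvalue $\kappa>0$. There are points $x'=x+se+o(s)$ in $X(C)$, and $\ell'\to\ell$ by continuity of the width. From (2) and (14) we get $\kappa\le\ell\kappa^2$. □

## 5. On convex bodies that are not of constant width

Throughout this section we write
$$\sigma:=\mathcal H^{n-1}\big(\mathrm{bd}(C)\setminus X(C)\big),\qquad\rho(x):=\max_{y\in C}\|x-y\| .$$
The function $\rho$ is $1$-Lipschitz and $\rho\ge D/2$. We use the classical fact that $C$ contains the ball of radius $r:=\Delta/(n+1)$ about its centroid. The first lemma is a quantitative counterpart of Proposition 3.2.

**Lemma 5.1.** *Let $p$ be an endpoint of a double normal of length $\ell$, and let $\gamma:=(\rho(p)^2-\ell^2)/D^2$. Then $\sigma\ge c_n\gamma^{2n+1}\Delta^n/\ell$.*

*Proof.* We may assume that $0<\gamma<1$, that $p=0$, and that the other endpoint is $\ell b$. Then $0\le\langle b,\cdot\rangle\le\ell$ on $C$, and Lemma 2.1 applies.

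Let $Q:=\{\xi\in\Omega:x(\xi)\notin X(C)\}$, so that $\int_QW\le\sigma$. If $\xi\notin Q$ is an Alexandrov point, the double normal at $x=x(\xi)$ ends at a point $x+\ell'a\in C$. The inequality $\langle b,x+\ell'a\rangle\ge0$ means $\ell'\le hW$. By (3) and Proposition 4.3, $\nabla^2G\preceq0$ almost everywhere outside $Q$. On $Q$ we use $S_x\succeq0$ and $\|e\|\le W\|\eta\|$. Hence, in the sense of distributions,
$$\nabla^2G\preceq W^2\mathbf 1_Q\,I. \tag{15}$$

The set $\Omega$ contains an open ball of radius $r$. Let $B$ be the concentric open ball of radius $r/2$, and write $|B|$ for its $(n-1)$-dimensional volume. Put $\tau:=\gamma^2/128$ and
$$\bar G(\xi):=\frac1{|B|}\int_BG\big((1-\tau)\xi+\tau y\big)\,dy,\qquad\xi\in\mathrm{cl}(\Omega).$$
The arguments of $G$ here are at distance at least $\tau r/2$ from $\mathrm{bd}(\Omega)$. In particular, $\bar G$ is continuous. Since $h$ is concave with values in $[0,\ell]$, we have $W\le3\ell/(\tau r)$ at these arguments. By (15), $\bar G-\frac\Lambda2\|\cdot\|^2$ is concave on $\mathrm{cl}(\Omega)$, where
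$$\Lambda:=\frac{3\ell\sigma}{r\,\tau^n|B|}.$$

Let $\zeta$ be the projection of a point of $C$ with norm $\rho(0)$. For $0\le s\le1$, concavity gives
$$2\bar G(s\zeta)\ge2(1-s)\bar G(0)+2s\bar G(\zeta)-\Lambda D^2s. \tag{16}$$
All points of $C$ and of $\Omega$ have norm at most $D$. If $z=\xi+tb\in C$ and $y\in B$, then $h((1-\tau)\xi+\tau y)\ge(1-\tau)t$. Therefore
$$2G\big((1-\tau)\xi+\tau y\big)\ge\|(1-\tau)z+\tau y\|^2\ge\|z\|^2-4\tau D^2 .$$
Together with $h\le\ell$, this yields
$$2\bar G(0)\ge\ell^2-4\tau D^2,\qquad2\bar G(\zeta)\ge\rho(0)^2-4\tau D^2,\qquad2\bar G(s\zeta)\le\ell^2+(s+\tau)^2D^2 .$$
Substituting in (16), we get $\Lambda s\ge s\gamma-4\tau-(s+\tau)^2$. For $s=\gamma/4$ the right-hand side is at least $\gamma^2/8$. Thus $\Lambda\ge\gamma/2$, which gives the asserted bound. □

**Lemma 5.2.** *Let $z\in\mathrm{bd}(C)$ and $0<\varepsilon\le D$. If no endpoint of a double normal lies within distance $\varepsilon$ of $z$, then $\sigma\ge c_n(\varepsilon\Delta/D)^{n-1}$.*

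*Proof.* Let $V$ be the closed ball of radius $\varepsilon$ about $z$. By a homothety centered at $z$, the set $C\cap V$ contains a ball of radius $\varepsilon r/D$. Reflect this ball in a hyperplane supporting $C$ at $z$. The segment from each of its points to the mirror image meets $\mathrm{bd}(C)\cap V$. Hence the projection of $\mathrm{bd}(C)\cap V$ onto the hyperplane contains a ball of radius $\varepsilon r/D$. □

*Proof of Theorem 1.6.* Put $g:=1-\Delta/D$ and assume $g>0$. Let $p$ be an endpoint of a double normal of length $\Delta$. If $D\ge4\Delta$, Lemma 5.1 applies at $p$ with $\gamma\ge3/16$ and gives (1). So let $D<4\Delta$, and set
$$k:=\lceil40/g\rceil\le41/g,\qquad\varepsilon:=g^2D/410 .$$
Consider the following two statements.

(i) Each endpoint $x$ of a double normal of length $\ell$ satisfies $\rho(x)\le\ell+\varepsilon$.

(ii) Each boundary point is within distance $\varepsilon$ of an endpoint of a double normal.

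If (i) fails, Lemma 5.1 applies with $\gamma\ge g^2/820$ and $\ell\le4\Delta$, and gives (1). If (ii) fails, Lemma 5.2 gives (1). It remains to show that (i) and (ii) cannot both hold.

Suppose that they do. For $z\in\mathrm{bd}(C)$, choose a double normal $[x,x+\ell a]$ with $\|a\|=1$ and $\|x-z\|\le\varepsilon$. For all $z_+,z_-\in C$,
$$\rho(z_+)\ge\langle a,x+\ell a-z_+\rangle\ge\rho(z)-3\varepsilon+\langle a,z-z_+\rangle,\qquad\langle a,z_--z\rangle\ge-\varepsilon .$$
Consequently,
$$\rho(z)-\rho(z_+)\le4\varepsilon+\|z_+-2z+z_-\|. \tag{17}$$

Let $q$ be an endpoint of a diameter. A two-dimensional plane through $p$, $q$ and an interior point cuts $\mathrm{bd}(C)$ in a closed convex curve of length at most $\pi D$. Parametrize it periodically by arclength, with $z(0)=q$, $z(T)=p$ and $T$ at most half the length. Put $t:=T/k$ and $z_i:=z(it)$. The unit tangent has total variation at most $2\pi$ over a period, so
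$$\sum_{i=0}^{k-1}\|z_{i+1}-2z_i+z_{i-1}\|\le\int_0^t\sum_{i=0}^{k-1}\|z'(it+s)-z'(it-t+s)\|\,ds\le2\pi t\le\frac{10D}k .$$
Sum (17) over $i$, and use $\rho(q)=D$ and $\rho(p)\le\Delta+\varepsilon$. We obtain
$$gD\le5k\varepsilon+10D/k\le3gD/4,$$
a contradiction. This proves (1).

In particular, $\sigma=0$ implies $\Delta=D$. Conversely, a body of constant width is strictly convex and all its normals are double normals [14], so $\sigma=0$. □

## 6. On convex bodies in hyperbolic space

We use the Lorentz product $[x,y]:=-x_0y_0+x_1y_1+\dots+x_ny_n$ and the model $\mathbb H^n=\{x:[x,x]=-1,\ x_0>0\}$. A double normal of length $\ell$ with endpoints $u,v$ has inner unit normals $a$ at $u$ and $b$ at $v$ related by
$$v=\cosh\ell\,u+\sinh\ell\,a,\qquad b=-\sinh\ell\,u-\cosh\ell\,a .$$
The lengths stay away from $0$, since otherwise the body would lie in a hyperplane. So the double normals again form a compact set.

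*Proof of Theorem 1.7.* Let $C$ be diametrically complete with diameter $D$. Each boundary point $u$ is at distance $D$ from some $v\in C$, for otherwise a point near $u$ could be added. The diameter $uv$ is a double normal. The ball of radius $D$ about $v$ contains $C$, and so does the horoball enclosing this ball and tangent to it at $u$.

For the converse, we run the three steps of Section 3 on the cone $K$ generated by $C$. Gradients, normals and orthogonality now refer to the Lorentz product.

*Curvature.* The inequality $[b,v']+[b',v]\ge0$ expands to
$$\tfrac12\sinh(\ell+\ell')\big([u-u',u-u']+[a-a',a-a']\big)+\cosh(\ell+\ell')[u-u',a-a']\ge0 .$$
If $u'=u$ and $a'=a$, then $[b,v']=\sinh(\ell-\ell')$. So the double normal at an Alexandrov point is unique, and the limiting argument of Lemma 3.1 applies. Each principal curvature $\kappa$ satisfies
$$(\kappa\sinh\ell-\cosh\ell)(\kappa\cosh\ell-\sinh\ell)\ge0. \tag{18}$$
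Horospherical convexity gives $\kappa\ge1>\tanh\ell$, hence $\kappa\ge\coth\ell$.

*Farthest points.* Fix a double normal $u_0v_0$ of length $\ell_0$, with inner normal $b$ at $v_0$. Define $\Omega$, $h$ and $x$ as in Lemma 2.1, and put $\lambda(\xi):=-[v_0,\xi]$. Then
$$h\le\lambda\tanh\ell_0,\qquad v_0+\tanh\ell_0\,b\in K .$$
Let $R:=\sqrt{-[x,x]}$. The function $-R$ is locally semiconcave, being a smooth increasing function of $[\xi,\xi]+h^2$.

At an Alexandrov point $x=Ru$, the nonzero vector $\nabla h-b$ is orthogonal to the timelike vector $x$. It therefore has a positive Lorentz norm $W$, and $a=(\nabla h-b)/W$. For the other endpoint $v$ of the double normal at $u$, the inequality $[b,v]\ge0$ gives $hW\coth\ell\ge R$. In place of (9) we get
$$-R\,[\nabla^2R\,\eta,\eta]=[e,e]+[u,e]^2-\frac{hW}R[S_ue,e]\le0,$$
because $[e,e]+[u,e]^2$ is the squared norm of the component of $e$ orthogonal to $u$. So $R$ is convex, hence subadditive. In place of (10) we get
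$$\frac1{\cosh\ell_0}+sR(\xi)\ \ge\ R(v_0+s\xi)\ \ge\ \frac{1+s\lambda(\xi)}{\cosh\ell_0}-O(s^2).$$
Thus $\lambda\le R\cosh\ell_0$ on $\Omega$. If $y=\xi+tb$ is an interior point of $C$, then $R(\xi)\le1$ and $\lambda(\xi)=\cosh\mathrm{dist}(y,v_0)$. Hence $C$ lies in the ball of radius $\ell_0$ about $v_0$.

*Constancy.* Let $z$ be a Lipschitz curve in $\mathrm{bd}(C)$, and let $\psi(t):=\max_{y\in C}(-[z(t),y])$. If $uv$ is a double normal with $u=z(t_0)$, then $\psi\ge-[z,v]$, with equality at $t_0$. When the derivatives exist, $\psi'(t_0)=-[z'(t_0),v]=0$, since $z'(t_0)$ is orthogonal to $u$ and $a$. So the farthest distance is constant on $\mathrm{bd}(C)$, and it equals the diameter $D$.

Now let $y\notin C$. The segment from an interior point $o$ to $y$ crosses $\mathrm{bd}(C)$ at a point $u$, which is at distance $D$ from some $v\in C$. Since $\mathrm{dist}(o,v)<D$, convexity of the distance gives $\mathrm{dist}(y,v)>D$. Thus $C$ is diametrically complete. The last assertion of the theorem follows from the next example. □

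**Example 6.1.** For $r>0$, let
$$C:=\{x\in\mathbb H^n:|x_i|\le\sinh r,\ i=1,\dots,n\}.$$
This body is strictly convex, because $x_i''=x_i$ along unit-speed geodesics. A boundary point with $|x_i|=\sinh r$ is joined to its mirror image in $\{x_i=0\}$ by a double normal of length $2r$. The smooth parts of the boundary are equidistant hypersurfaces, with principal curvatures $\tanh r<1$. So $C$ is not horospherically convex, and therefore not of constant width. □

## 7. On reduced cones and reduced bodies

*Proof of Corollary 1.8.* (a) By a theorem of Lassak [12, Theorem 4], each extreme point of a reduced spherical body is the center of one of the two hemispheres bounding a narrowest lune that contains the body. The two centers of such a lune form a minor pair, by [16, Proposition 3.3 (c)]. Thus $\mathfrak c_{16}$ holds, and Theorem 1.5 applies.

(b) By Theorem 1.6, it suffices to check that each extreme point $x$ of a reduced body $C$ is an endpoint of a double normal. We use the truncation argument of [12].

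Let $C_\varepsilon$ be the convex hull of the points of $C$ at distance at least $\varepsilon$ from $x$. For small $\varepsilon$ this is a proper subbody of $C$. It therefore has a double normal shorter than $\Delta$, which cannot be a double normal of $C$. The two bodies agree outside the closed $\varepsilon$-ball about $x$, so one endpoint lies in that ball. As $\varepsilon\to0$ we have $C_\varepsilon\to C$, and a subsequence of these segments converges to a double normal of $C$ with endpoint $x$. □

## 8. By way of conclusion

Suppose that every boundary point is critical. The differences between the three geometries are explained by the range of principal curvatures that criticality excludes.

- On the sphere, for an angle $\theta<\pi/2$, inequality (6) excludes the interval $(-\tan\theta,\cot\theta)$. Convexity alone then forces $\kappa\ge\cot\theta$.
- In Euclidean space the excluded interval is $(0,1/\ell)$. The value $0$ survives, and Section 4 shows that, up to a null set, it occurs only at nonextreme points.
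- In hyperbolic space, (18) excludes $(\tanh\ell,\coth\ell)$. This leaves room for strictly convex examples.

Once the lower range of curvatures is ruled out, the centers of curvature lie in the body. The endpoints of each double normal are then mutually farthest, and all the lengths agree.

We do not claim that the exponent in (1) is optimal. Finding the best exponent, and a corresponding estimate for the angular gap of a cone, are questions left open here.
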